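# Limits of Factorization Design in Iterative State- and Control-Dependent Model Predictive Control: Local Iteration Bounds for Stable Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much the choice of pseudo-linear factorization can improve iterative state- and control-dependent model predictive control (iSCD-MPC). The plant is smooth with a stable, invertible linearization, the state and the initial guess are small, and the constraints are inactive. The existing analysis gives $O(\log(1/\varepsilon))$ iterations and a limit that is generally suboptimal. In every dimension, we use the infinite-horizon value function to construct a Lipschitz factorization, smooth except at the origin, for which $O(\sqrt{\log(1/\varepsilon)})$ iterations come within $\varepsilon$ of the true minimizer once the horizon exceeds a constant times $\log(1/\varepsilon)$. We then prove lower bounds for the worst initial guess in the limit of long horizons. For scalar plants $x_{k+1}=h(x_k)+bu_k$ with $b\ne0$, $0<h'(0)<1$, and $h''(0)\neq0$, every Lipschitz factorization that is $C^1$ away from the origin needs $\Omega(\sqrt{\log(1/\varepsilon)})$ iterations to reduce the distance to its own fixed point by the factor $\varepsilon$. If it is also $C^1$ at the origin, it needs $\Theta(\log(1/\varepsilon))$ iterations, unless the data satisfy one explicit equation. In every dimension, for a controllable linearization and generic quadratic terms, no $C^1$ factorization has a contraction factor of smaller order than the norm of the state.

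## 1. Introduction

Nonlinear model predictive control poses a generally nonconvex program at every sampling instant. One family of methods avoids plant derivatives by writing the dynamics as $f(x,u)=A(x,u)x+B(x,u)u$. The coefficients are frozen along the latest prediction, the resulting linear-quadratic problem is solved, and the process is repeated. This idea underlies the approximating sequence of Riccati equations [1], quasi-linear-parameter-varying MPC [2], and iSCD-MPC [3, 4].

Hespe and Werner [5] study the convergence of this iteration and show that its limit is generally suboptimal; see also [6, 7]. For a small initial predicted state $\xi$, Kamaldar [4, Secs. 6.3, 6.4] proves that the contraction factor is $O(\|\xi\|)$, that $O(\log(1/\varepsilon))$ iterations meet a tolerance $\varepsilon$, and that the optimality residual of the limit is $O(\|\xi\|^2)$. That paper closes by proposing to design the nonunique pair $(A,B)$ offline, so as to reduce both the rate and the residual. We ask how far such a design can go.

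Earlier work on the choice of factorization concerns accuracy. Huang and Lu [8] show, under a condition on the value function, that some factorization makes continuous-time state-dependent Riccati feedback optimal. Their result is the closest precedent for Theorem 1(i) below. The choice is studied further in [9–11] and, for sequences of linear-quadratic problems, in [12]. Faster convergence has been sought by changing the algorithm, through root finding [13], Anderson acceleration of related iterations [14], or moving the expansion point at each iteration, which recovers sequential quadratic programming and its Jacobians [7]. For the unmodified iteration, we know of no earlier general superlinear design and no lower bound that covers all factorizations.

Our results are local, take the constraints to be inactive, and assume a smooth plant with a stable, invertible linearization. The lower bounds concern the worst initial guess as the horizon tends to infinity. There are four contributions.

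First, in every dimension, we construct a time-invariant factorization for which the distance to the true minimizer after $i$ iterations at horizon $\ell$ is $O(q^{i^2/4}+q^\ell)$, where $q<1$ (Theorem 1). The factorization is Lipschitz, is smooth except at the origin, and is built offline from the value function. It makes the linearized iteration strictly causal, which is the classical source of superlinear convergence in Picard iteration and waveform relaxation [15].

Second, in every dimension, we show that no $C^1$ factorization improves the order $\|\xi\|$ of the contraction factor, provided that the linearization is controllable and the quadratic terms are generic (Theorem 2).

Third, for the scalar plants described in the abstract, we show that no Lipschitz factorization that is $C^1$ away from the origin reduces the error faster than $\exp(-Ci^2)$ (Theorem 3). The best iteration count over this class is therefore $\Theta(\sqrt{\log(1/\varepsilon)})$, and quadratic convergence at all small states is impossible.

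Fourth, for the same scalar plants, and outside one explicit relation among the data, every $C^1$ factorization has a worst-case linear rate of at least a constant times $|\xi|$ (Theorem 3). The logarithmic bound of [4] is thus sharp under the smoothness assumed there, whereas giving up differentiability at one point reduces it to its square root.

Sections 2 and 3 fix the notation and the problem, and Section 4 derives estimates that are uniform in the horizon. Section 5 gives the construction, and Section 6 proves the lower bounds. Section 7 converts these results into iteration counts, and Section 8 lists what remains open.

## 2. Notation

We write $\mathbb L$ for the Hilbert space of square-summable vector sequences $v=(v_1,v_2,\ldots)$. The symbol $\|\cdot\|$ stands for the Euclidean norm, the norm of $\mathbb L$, and the induced norms. The projection $\Pi_j$ sets the entries with index less than $j$ to zero. For $q\in(0,1)$, let $\|v\|_q\triangleq\|(q^{-j}v_j)_j\|$, so that $\|\Pi_jv\|\le q^j\|v\|_q$. Derivatives are denoted by $D$ and the spectral radius by $\operatorname{sprad}$.

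The positive constants $c$, $C$, and those implied by $O(\cdot)$ may depend on the plant, the weights, the factorization, and the radius $\delta$ introduced below. They do not depend on the horizon, state, stage, or iteration. The positive constants $c_*$ and $C_*$ depend only on the plant and the weights.

## 3. Problem Formulation

The plant is
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m.\tag{1}$$
Write $z=(x,u)$ and $M_0=[A_0\ \ B_0]\triangleq Df(0)$. The following assumption is in force throughout.

**(H1)** The map $f$ is $C^\infty$, $f(0)=0$, and $A_0$ is nonsingular and Schur stable.

Given an anchor $\xi\in\mathbb R^n$ and controls $U=(u_j)\in\mathbb L$, the *rollout* is defined by $x_1=\xi$, $z_j=(x_j,u_j)$, and $x_{j+1}=f(z_j)$. Fix $Q,R,P\succ0$ and a horizon $\ell\in\{2,3,\ldots\}\cup\{\infty\}$. Set $Q_j=Q$ for $j<\ell$, $Q_\ell=P$, and $Q_j=0$ for $j>\ell$. The cost of the rollout is
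$$J_\ell(\xi,U)\triangleq\tfrac12\sum_{j\ge1}\big(x_j^{\rm T}Q_jx_j+u_j^{\rm T}Ru_j\big).\tag{2}$$

A *factorization* is a matrix function $M(z)=[A(z)\ \ B(z)]$, independent of the stage and the horizon, such that $M(z)z=f(z)$ near the origin. It is *admissible* if it is Lipschitz on a neighborhood of the origin and $C^1$ on that neighborhood with the origin removed. In this case, $M(0)=M_0$. A *$C^1$ factorization* is $C^1$ on the full neighborhood, as assumed in [4].

The iteration map $\mathcal M_\ell(\xi,U)$ returns the controls $(\mu_j)$ that minimize the quadratic cost in (2) for the frozen dynamics
$$\xi_1=\xi,\qquad \xi_{j+1}=A(z_j)\xi_j+B(z_j)\mu_j .$$
For finite $\ell$, the entries with index $j\ge\ell$ are ignored in $U$ and are zero in $\mathcal M_\ell(\xi,U)$. Thus $\mathcal M_\ell$ is the map of [4, Sec. 6.3], padded with zeros. Its $i$th iterate in $U$ is $\mathcal M_\ell^i$.

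Let $\mathcal B\triangleq\{U\in\mathbb L:\|U\|\le\delta\}$. For small $\delta$ and $r$ and for $\|\xi\|\le r$, Proposition 1 provides a unique fixed point $U_\ell^\star(\xi)\in\mathcal B$ and a unique minimizer $U_\ell^\circ(\xi)$ of (2). Define the worst-case error reduction and the long-horizon iteration count by
$$E_i(\ell,\xi)\triangleq\sup_{U\in\mathcal B,\ U\ne U_\ell^\star}\frac{\|\mathcal M_\ell^i(\xi,U)-U_\ell^\star\|}{\|U-U_\ell^\star\|},\tag{3}$$
$$N(\varepsilon)\triangleq\min\Big\{i:\ \sup_{\|\xi\|\le r}\ \limsup_{\ell\to\infty}E_i(\ell,\xi)\le\varepsilon\Big\}.\tag{4}$$
The error in (3) is measured from the factorization's own fixed point. Our lower bounds therefore also cover designs that sacrifice optimality for speed.

## 4. Horizon-Uniform Estimates

Let $W_j\triangleq\operatorname{diag}(Q_j,R)$ and $w_j\triangleq(\xi_j,\mu_j)$, and consider
$$\xi_1=\xi,\qquad \xi_{j+1}=M_jw_j+d_j,\qquad W_jw_j+M_j^{\rm T}\lambda_{j+1}+d_j'=(\lambda_j,0).\tag{5}$$
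For $M_j=M(z_j)$ and $d=d'=0$, this is the optimality system of the frozen problem. The next proof uses a standard exponential rescaling, as in [16].

**Lemma 1.** There exists $q\in(0,1)$ with the following property. If all $Q_j\in\{Q,P,0\}$ and $\sup_j\|M_j-M_0\|$ is sufficiently small, then (5) has a unique solution $(w,\lambda)\in\mathbb L$ for each $\xi$ and each $d,d'\in\mathbb L$. In both $\|\cdot\|$ and $\|\cdot\|_q$, the solution operator is bounded by $C$ and is $C$-Lipschitz with respect to $(M_j)$ in the supremum norm.

*Proof.* Let $M_j\equiv M_0$. Since $A_0$ is Schur stable, $(\xi_j)$ and $(\lambda_j)$ are bounded linear functions of $\mu$ and the data. Eliminating them leaves an equation for $\mu$ whose operator is the reduced Hessian, which is at least $\lambda_{\min}(R)I$. The operator defined by (5) thus has a uniformly bounded inverse. Changing $M_j$ and conjugating by $\operatorname{diag}(q^{-j})$ perturb that operator by $O(\sup_j\|M_j-M_0\|+1-q)$. For $q$ near one, the claims follow from a Neumann series. ∎

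**Proposition 1.** Let $M$ be admissible. Choose $\delta$ sufficiently small, and then $r$ sufficiently small. For all $\ell\le\infty$, $\|\xi\|\le r$, and $U,\hat U\in\mathcal B$:

(i) $J_\ell(\xi,\cdot)$ is strongly convex on $\mathcal B$, uniformly in $\ell$ and $\xi$. It has a unique minimizer $U_\ell^\circ(\xi)$ over $\mathbb L$, which is its only stationary point in $\mathcal B$ and is $C^\infty$ in $\xi$.

(ii) $\|\mathcal M_\ell(\xi,U)\|\le\delta/2$ and, for all $j\geq1$,
$$\|\Pi_j(\mathcal M_\ell(\xi,U)-\mathcal M_\ell(\xi,\hat U))\|\le C\|\xi\|q^j\|U-\hat U\|\le\tfrac14q^j\|U-\hat U\|.\tag{6}$$
Hence there is a unique fixed point $U^\star_\ell(\xi)\in\mathcal B$, and it is Lipschitz in $\xi$.

(iii) For all $i$, $\|\mathcal M^i_\ell(\xi,U)-\mathcal M^i_\infty(\xi,U)\|\le Cq^\ell\|\xi\|$. The same bound holds for $\|U_\ell^\star-U_\infty^\star\|$.

(iv) $\mathcal M_\ell(\xi,\cdot)$ has a Fréchet derivative $T_\ell(\xi)$ at $U_\ell^\star$. If $M$ is $C^2$ away from the origin and
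$$\|D^2M(z)\|\le C/\|z\|,\tag{7}$$
then
$$\|\mathcal M_\ell(\xi,U)-U_\ell^\star-T_\ell(U-U_\ell^\star)\|\le C_2\|U-U_\ell^\star\|^2,\tag{8}$$
with a constant $C_2$ that remains valid when $\delta$ and $r$ are decreased.

(v) If $M$ is $C^1$ and $\zeta\in\mathbb R^n$, then $T_\infty(t\zeta)/t$ converges in norm as $t\to0$, and the limit is linear in $DM(0)$.

*Proof.* Since $A_0$ is Schur stable, the implicit function theorem shows that the rollout $(z_j)\in\mathbb L$ is a $C^\infty$ function of $(\xi,U)$ near zero. Hence $D_U^2J_\ell\succeq\frac12\lambda_{\min}(R)I$ on a neighborhood that is independent of $\ell$. Also, $J_\ell(\xi,0)\le C\|\xi\|^2$ and $J_\ell(\xi,U)\ge\frac12\lambda_{\min}(R)\|U\|^2$. These facts and the implicit function theorem give (i).

The sequence $(M(z_j))$ is Lipschitz in $(\xi,U)$, so Lemma 1 in the norm $\|\cdot\|_q$ gives (ii).

The infinite-horizon frozen solution satisfies (5) for horizon $\ell$ with $d=0$ and $d_j'=((Q-Q_j)\xi_j,0)$. Here $\|d'\|\le Cq^\ell\|\xi\|$. Lemma 1 gives (iii) for $i=1$, and the contraction (6) extends it to all $i$ and to the fixed points.

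For (iv), let $(z^\star,\lambda^\star)$ be the frozen solution at the fixed point. Since the factorization is exact, $z^\star$ is also the rollout of $U_\ell^\star$. By subtraction, $\mathcal M_\ell(\xi,U)-U_\ell^\star$ is the control component of the solution of (5) with zero anchor, $M_j=M(z_j)$, and
$$d_j=\big(M(z_j)-M(z_j^\star)\big)z_j^\star,\qquad d_j'=\big(M(z_j)-M(z_j^\star)\big)^{\rm T}\lambda_{j+1}^\star.\tag{9}$$
Lemma 1 applied to the tails gives $\|\lambda^\star_{j+1}\|\le C\|x^\star_{j+1}\|\le C\|z_j^\star\|$. In particular, stages with $z_j^\star=0$ contribute nothing. At the other stages, the error in linearizing (9) is at most
$$C\|z_j^\star\|\,\big\|M(z_j)-M(z_j^\star)-DM(z_j^\star)[z_j-z_j^\star]\big\|.\tag{10}$$
Since $M$ is Lipschitz and $z^\star\in\mathbb L$, dominated convergence shows that the sequence (10) has norm $o(\|U-U^\star_\ell\|)$. Linearizing the rollout and replacing $M(z_j)$ by $M(z_j^\star)$ in the solution operator each cause an error $O(\|U-U_\ell^\star\|^2)$. This proves differentiability.

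Under (7), the quantity (10) is $O(\|z_j-z_j^\star\|^2)$. This follows from Taylor's theorem if $\|z_j-z_j^\star\|\le\frac12\|z_j^\star\|$, and from the Lipschitz bound otherwise. Hence (8) holds.

Finally, let $\xi=t\zeta$ and $t\to0$. Then $z^\star/t$ and $\lambda^\star/t$ converge in $\mathbb L$, and the solution operator and the derivative of the rollout converge in norm. None of these limits depends on $M$. Since $DM(z_j^\star)\to DM(0)$ uniformly in $j$, the linearization of (9) gives (v). ∎

From now on, the subscript $\ell=\infty$ is omitted. Statements (iii) and (iv) imply
$$\liminf_{\ell\to\infty}E_i(\ell,\xi)\ \ge\ E_i(\infty,\xi)\ \ge\ \|T(\xi)^i\|,\tag{11}$$
so that a lower bound on the powers of $T$ is a lower bound for long finite horizons.

## 5. Design of the Factorization

The construction has two steps. The values of $M$ on the graph of the optimal feedback are chosen to make the fixed point optimal. The derivatives of $M$ across that graph are then chosen to make $T$ strictly causal.

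### 5.1 Coefficients Along Optimal Trajectories

Let $V(x)\triangleq J(x,U^\circ(x))$, let $\kappa(x)$ be the first entry of $U^\circ(x)$, and let $g(x)\triangleq f(x,\kappa(x))$. These functions are smooth near the origin. The principle of optimality gives
$$V(x)=\tfrac12x^{\rm T}Qx+\tfrac12\kappa^{\rm T}R\kappa+V(g),\qquad \kappa^{\rm T}R+DV(g)\,D_uf(x,\kappa)=0.\tag{12}$$
The matrices $S_0\triangleq D^2V(0)\succ0$, $K_0\triangleq D\kappa(0)$, and $A_{\rm cl}\triangleq A_0+B_0K_0$ are those of the linear-quadratic regulator (LQR). Thus $A_{\rm cl}$ is Schur stable and
$$S_0=Q+K_0^{\rm T}RK_0+A_{\rm cl}^{\rm T}S_0A_{\rm cl},\qquad RK_0+B_0^{\rm T}S_0A_{\rm cl}=0.\tag{13}$$
Since $(I+B_0R^{-1}B_0^{\rm T}S_0)A_{\rm cl}=A_0$, the matrix $A_{\rm cl}$ is nonsingular. Define
$$S(x)\triangleq2\int_0^1(1-t)D^2V(tx)\,dt,\qquad K(x)\triangleq\int_0^1D\kappa(tx)\,dt,$$
so that $x^{\rm T}S(x)x=2V(x)$ and $K(x)x=\kappa(x)$. Let $W\triangleq\operatorname{diag}(Q,R)$.

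**Lemma 2.** Near the origin, there exist smooth matrix functions $M^\circ(x)=[A^\circ\ \ B^\circ]$ and $\hat A(x)$ such that $M^\circ(0)=M_0$, $\hat A(x)x=g(x)$, and
$$M^\circ\begin{bmatrix}I\\K\end{bmatrix}=\hat A,\qquad W\begin{bmatrix}I\\K\end{bmatrix}+M^{\circ\rm T}S(g)\hat A=\begin{bmatrix}S(x)\\0\end{bmatrix}.\tag{14}$$

*Proof.* Let $\Sigma(x)\triangleq S(x)-Q-K^{\rm T}RK$. By (13), $\Sigma(0)\succ0$, and $\Theta_0\triangleq S_0^{1/2}A_{\rm cl}\Sigma(0)^{-1/2}$ is orthogonal. The maps
$$\psi_1(x)\triangleq\Theta_0\Sigma(x)^{1/2}x,\qquad \psi_2(x)\triangleq S(g)^{1/2}g$$
have the same nonsingular derivative at zero, and $\|\psi_1\|=\|\psi_2\|$ by (12).

We rotate $\psi_1$ into $\psi_2$ smoothly, using the homotopy formula of the Poincaré lemma and a Cayley transform. In the local coordinate $y=\psi_1+\psi_2$, the difference $e=\psi_2-\psi_1$ satisfies $De(0)=0$ and $y^{\rm T}e(y)=0$. Differentiating the last identity gives $De(y)^{\rm T}y=-e(y)$. Hence the skew-symmetric matrix
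$$\Omega(y)\triangleq\int_0^1t\big(De(ty)-De(ty)^{\rm T}\big)\,dt$$
satisfies $\Omega(0)=0$ and $\Omega(y)y=\int_0^1\frac{d}{dt}\big(te(ty)\big)\,dt=e(y)$. It follows that $\Theta\triangleq(I-\Omega)^{-1}(I+\Omega)$ is orthogonal, equals $I$ at zero, and maps $\psi_1$ to $\psi_2$.

Define
$$\hat A\triangleq S(g)^{-1/2}\Theta\Theta_0\Sigma^{1/2},\qquad B^\circ\triangleq-S(g)^{-1}\hat A^{-\rm T}K^{\rm T}R,\qquad A^\circ\triangleq\hat A-B^\circ K.$$
Then $\hat Ax=g$, $\hat A^{\rm T}S(g)\hat A=\Sigma$, and $RK+B^{\circ\rm T}S(g)\hat A=0$, which give (14). Finally, $\hat A(0)=A_{\rm cl}$ and (13) give $M^\circ(0)=M_0$. ∎

To extend $M^\circ$ to a factorization, use the coordinates $(x,v)$ with $v\triangleq u-\kappa(x)=[-K(x)\ \ I]z$. The smooth function $F(x,v)\triangleq f(z)-M^\circ(x)z$ satisfies $F(x,0)=0$ and $DF(0,0)=0$. Define
$$M^{\rm s}(z)\triangleq M^\circ(x)+\int_0^1D_xF(tx,v)\,dt\ [I\ \ 0]+\int_0^1D_vF(0,tv)\,dt\ [-K(x)\ \ I].\tag{15}$$
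Then $M^{\rm s}$ is smooth and $M^{\rm s}(z)z=f(z)$. Both integrals vanish at $v=0$, so $M^{\rm s}=M^\circ$ on the graph of $\kappa$.

### 5.2 Causal Correction

Write $\hat z\triangleq(x,\kappa(x))$ and $z=\hat z+(0,v)$. For a factorization $M$ that equals $M^\circ$ on the graph of $\kappa$, define
$$\Psi_M(x,v)\triangleq W\hat z+M(z)^{\rm T}S(f(z))M(z)\hat z-(S(x)x,\,0).\tag{16}$$
This is the residual that appears in (5) when the rollout deviates from the optimal feedback by $v$ at one stage. By (14), $\Psi_M(x,0)=0$. Also, $\Psi_M(0,v)=0$.

Let $\Xi(x)\triangleq D_v\Psi_{M^{\rm s}}(x,0)$, which is smooth and vanishes at $x=0$. We have $M(z)\hat z=f(z)-B(z)v$, and (14) gives $g^{\rm T}S(g)B^\circ=-\kappa^{\rm T}R$. Hence, for fixed $x$,
$$\hat z^{\rm T}\Psi_{M^{\rm s}}(x,v)=2V(f(z))-2V(g)+2\kappa^{\rm T}Rv+O(\|v\|^2).$$
The second identity in (12) now yields
$$\hat z^{\rm T}\Xi(x)=0.\tag{17}$$
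This orthogonality allows $\Xi$ to be canceled without changing $M(z)z$. With $\bar\lambda(x)\triangleq S(g(x))g(x)$, define $M^{\rm c}(0)\triangleq M_0$ and
$$M^{\rm c}(z)\triangleq M^{\rm s}(z)-\frac{\bar\lambda(x)\,(\Xi(x)v)^{\rm T}}{\|\bar\lambda(x)\|^2+\|v\|^2}\Big(I-\frac{zz^{\rm T}}{\|z\|^2}\Big).\tag{18}$$

**Lemma 3.** $M^{\rm c}$ is an admissible factorization that is smooth away from the origin, satisfies (7), and equals $M^\circ$ on the graph of $\kappa$. For each fixed small $x$, $\Psi_{M^{\rm c}}(x,v)=o(\|v\|)$ as $v\to0$.

*Proof.* The correction in (18) annihilates $z$ and vanishes at $v=0$. It is a smooth function vanishing to order five, divided by $(\|\bar\lambda\|^2+\|v\|^2)\|z\|^2$. This denominator is smooth and is comparable to $\|z\|^4$, because $D\bar\lambda(0)=S_0A_{\rm cl}$ is nonsingular. For $k=0,1,2$, the $k$th derivative of the correction is therefore $O(\|z\|^{1-k})$. This gives admissibility and (7).

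Let $x\ne0$. By (17), the derivative of the correction at $\hat z$ in the direction $(0,v)$ is $-\bar\lambda(\Xi v)^{\rm T}/\|\bar\lambda\|^2$. This matrix annihilates $\hat z$, and its transpose maps $\bar\lambda$ to $-\Xi v$. Differentiating (16) gives $D_v\Psi_{M^{\rm c}}(x,0)=\Xi-\Xi=0$. For $x=0$, the residual vanishes identically. ∎

### 5.3 Accuracy and Convergence

**Theorem 1.** Consider (1) under (H1), with $\delta$ and $r$ sufficiently small. For all $\ell\le\infty$, $\|\xi\|\le r$, $U\in\mathcal B$, and $i\ge1$, and with $q^\infty\triangleq0$:

(i) For both $M^{\rm s}$ and $M^{\rm c}$,
$$\|U_\ell^\star(\xi)-U_\ell^\circ(\xi)\|+\|D_UJ_\ell(\xi,U_\ell^\star(\xi))\|\le Cq^\ell\|\xi\|.$$

(ii) For $M^{\rm c}$,
$$\|\mathcal M_\ell^i(\xi,U)-U_\ell^\circ(\xi)\|\le C\big(q^{i^2/4}+q^\ell\big),\qquad E_i(\ell,\xi)\le C\big(q^{i^2/8}+q^{\ell/2}\big).$$

*Proof.* Let $\ell=\infty$, and suppose that a rollout follows $\kappa$ from stage $k$ onward. By (14), for any starting value $\xi_k$, the sequences
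$$w_j=(\xi_j,K(x_j)\xi_j),\qquad\lambda_j=S(x_j)\xi_j,\qquad\xi_{j+1}=\hat A(x_j)\xi_j\tag{19}$$
satisfy the stage equations of (5) for $j\ge k$, with $d=d'=0$. They are square summable because $\hat A(x_j)$ is close to $A_{\rm cl}$.

Taking $k=1$ and $\xi_1=\xi$ shows that $U^\star=U^\circ$. By Lemma 1, the optimal rollout $z^\circ$ then satisfies $\|z^\circ\|_q\le C\|\xi\|$. Since $J_\ell$ and $J$ differ only in the state weights from stage $\ell$ onward, $\|D_UJ_\ell(\xi,U^\circ)\|\le Cq^\ell\|\xi\|$. Strong convexity gives $\|U_\ell^\circ-U^\circ\|\le Cq^\ell\|\xi\|$. Proposition 1(iii) and the uniform Lipschitz continuity of $D_UJ_\ell$ complete the proof of (i).

For (ii), we first show that $T$ is strictly block lower triangular. Fix $k$ and $v$. Let $U(t)$ agree with $U^\circ$ before stage $k$, equal $u_k^\circ+tv$ at stage $k$, and follow $\kappa$ afterward. For the problem frozen along $U(t)$, take
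$$w_j=z_j^\circ,\quad\lambda_j=S(x_j^\circ)x_j^\circ\quad(j\le k),\qquad \xi_{k+1}=M^{\rm c}\big(z_k^\circ+(0,tv)\big)z_k^\circ,$$
and continue by (19). Every equation of (5) holds except the adjoint equation at stage $k$, whose residual is $\Psi_{M^{\rm c}}(x_k^\circ,tv)=o(t)$. By Lemma 1, the first $k$ entries of $\mathcal M(\xi,U(t))-U^\circ$ are $o(t)$. Hence the first $k$ entries of $TU'(0)$ vanish.

Let $\Lambda$ map $(v_j)$ to $(D\kappa(x_j^\circ)\eta_j+v_j)$, where $\eta_1=0$ and $\eta_{j+1}=Dg(x_j^\circ)\eta_j+D_uf(z_j^\circ)v_j$. Both $\Lambda$ and $\Lambda^{-1}$ are block lower triangular. They are bounded because $Dg(x_j^\circ)$ is close to $A_{\rm cl}$ and $D_xf(z_j^\circ)$ is close to $A_0$. The vector $U'(0)$ is the $k$th block column of $\Lambda$ applied to $v$. Thus $T\Lambda$ is strictly block lower triangular, and so is $T$. By (6),
$$\|T^k\|\le\prod_{j=2}^{k+1}\|\Pi_jT\|\le4^{-k}q^{((k+1)^2-1)/2}.\tag{20}$$

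Next, let $e_i\triangleq\mathcal M^i(\xi,U)-U^\circ$. By (8),
$$\|e_i-T^ie_0\|\le C_2\sum_{s=0}^{i-1}\|T^{i-1-s}\|\,\|e_s\|^2.\tag{21}$$
Suppose that $\|e_s\|\le q^{s^2/4}\|e_0\|$ for all $s<i$. Since $(i-s)^2+s^2\ge i^2/2$ and $\|e_0\|\le2\delta$, (20) and (21) give
$$\|e_i\|\le\big(\tfrac14+\tfrac83C_2q^{-1/2}\delta\big)\,q^{i^2/4}\|e_0\|.$$
For small $\delta$, the first factor is at most one. By induction, $\|e_i\|\le q^{i^2/4}\|e_0\|$ for all $i$.

Proposition 1(iii) and statement (i) now show that $\mathcal M^i_\ell(\xi,U)$ is within $\eta\triangleq C(q^{i^2/4}+q^\ell)$ of both $U_\ell^\circ$ and $U_\ell^\star$. It remains to bound $E_i(\ell,\xi)$. Since $E_i\le1$, we may assume that $\sqrt\eta\le\delta/2$. The counterpart of (21) for horizon $\ell$, together with (6), gives
$$\|\mathcal M_\ell^i(\xi,U_\ell^\star+e)-U_\ell^\star-T_\ell^ie\|\le C\|e\|^2.\tag{22}$$
Taking $\|e\|=\sqrt\eta$ shows that $\|T_\ell^i\|\le C\sqrt\eta$. The quotient in (3) is then at most $C\sqrt\eta$ for $\|e\|\le\sqrt\eta$, by (22). For larger $\|e\|$, it is at most $\eta/\|e\|\le\sqrt\eta$. ∎

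**Remark 1.** Neither factorization depends on $\ell$ or $P$. Convex combinations of factorizations are factorizations, so a cutoff function joins either one to any global factorization. The construction requires $V$, so Theorem 1 establishes what offline design can achieve without providing an inexpensive design procedure.

## 6. Lower Bounds

### 6.1 The Contraction Factor in Every Dimension

For $v\in\mathbb R^m$, let $\bar z_1\triangleq(0,v)$. For $j\ge2$, let $\bar x_j\triangleq A_{\rm cl}^{j-2}B_0v$ and $\bar z_j\triangleq(\bar x_j,K_0\bar x_j)$. Thus $\bar z$ is an impulse response of the LQR loop. Define
$$\vartheta(v)\triangleq\sum_{j\ge1}\bar x_{j+1}^{\rm T}S_0\,D^2f(0)[\bar z_j,\bar z_j].$$
This quantity is linear in $D^2f(0)$. If $B_0v\ne0$, it is positive for the choice $D^2f(0)[z,z]=\|u-K_0x\|^2B_0v$. For a fixed linearization with $B_0\neq0$ and fixed weights, $\vartheta\equiv0$ therefore holds only on a proper subspace of quadratic terms.

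**Theorem 2.** Consider (1) under (H1). Assume that $(A_0,B_0)$ is controllable and $\vartheta\not\equiv0$. Then there exist $\zeta\ne0$ and $c_*>0$ such that every $C^1$ factorization satisfies
$$\lim_{t\to0}\frac{\|T(t\zeta)\|}{\|t\zeta\|}\ge c_*.$$

*Proof.* For pairs $Y,Y'\in\mathbb R^n\times\mathbb L$, each consisting of an anchor and a control sequence, let $\frac12\langle Y',\mathcal H(Y)Y'\rangle$ be the cost of $Y'$ for the model frozen along $Y$. The self-adjoint operator $\mathcal H(Y)$ is $C^1$ in $Y$ near zero, and $\mathcal H(0)$ does not depend on $M$. We identify $U\in\mathbb L$ with $(0,U)$.

Choose $v$ with $\vartheta(v)\ne0$. Let $k\triangleq n+1$ and $\zeta\triangleq A_{\rm cl}^{-k}B_0v$, and define three pairs that do not depend on $M$:

- $\bar Y$ consists of $\zeta$ and its LQR controls.
- $\Delta$ has zero anchor and the controls of $\bar z$, delayed so that $v$ occurs at stage $k$.
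- $\tilde\Delta$ has zero anchor, steers the linearization to $A_{\rm cl}^{k-1}\zeta$ at stage $k$, and has the controls of $\bar Y$ from stage $k$ onward.

Let $\omega(Y,Y')\triangleq\langle Y,D\mathcal H(0)[\Delta]Y'\rangle$, which is symmetric. Since the factorization is exact, $J(0,s\Delta)=\frac12s^2\langle\Delta,\mathcal H(s\Delta)\Delta\rangle$, so its $s^3$ coefficient is $\frac12\omega(\Delta,\Delta)$. On the other hand, the second-order part of the rollout is driven by $\frac12D^2f(0)[\bar z_j,\bar z_j]$, and the costate of $\bar z$ is $S_0\bar x_j$ for $j\ge2$. The same coefficient is thus $\frac12\vartheta(v)$, and $\omega(\Delta,\Delta)=\vartheta(v)$.

The model frozen along $s\Delta$ equals $M_0$ before stage $k$. For this model, the trajectory of $\bar Y-\tilde\Delta$ vanishes from stage $k$ onward, for every $s$. Hence $\omega(\bar Y-\tilde\Delta,\cdot)=0$. The trajectory of $\bar Y-\Delta$ is independent of $s$ through stage $k$, after which it has zero controls and states of size $O(s)$. Hence $\omega(\bar Y-\Delta,\bar Y-\Delta)=0$. Combining these identities gives
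$$\vartheta(v)=2\omega(\Delta,\bar Y)-\omega(\bar Y,\bar Y)=\omega(2\Delta-\tilde\Delta,\bar Y).$$

The iteration map satisfies $\langle\Delta',\mathcal H(\xi,U)(\xi,\mathcal M(\xi,U))\rangle=0$ for all $\Delta'\in\mathbb L$. Differentiate this identity at $U^\star$ along $\Delta$, set $\xi=t\zeta$, divide by $t$, and let $t\to0$. With $\bar T\triangleq\lim T(t\zeta)/t$, we obtain $\langle\Delta',\mathcal H(0)\bar T\Delta\rangle=-\omega(\Delta',\bar Y)$. Therefore
$$\langle2\Delta-\tilde\Delta,\ \mathcal H(0)\bar T\Delta\rangle=-\vartheta(v)\ne0.$$
Only $\bar T$ depends on $M$ in this equation, which proves the theorem. ∎

### 6.2 The Linearized Iteration for Scalar Plants

A bound on $\|T\|$ does not limit the asymptotic rate, since the powers of $T$ may decay much faster. We now bound those powers under the following assumption.

**(H2)** $n=m=1$ and $f(x,u)=h(x)+bu$, where $b\neq0$, $a\triangleq h'(0)\in(0,1)$, and $\varphi\triangleq h''(0)/2\ne0$.

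The factorization remains a free function, since $(u,-x)$ times any smooth scalar function of $z$ can be added to $(A,B)$. Let $p\triangleq S_0$ and $\bar R\triangleq R+b^2p$. By (13),
$$K_0=-abp/\bar R,\qquad\alpha\triangleq A_{\rm cl}=aR/\bar R\in(0,a),\qquad Q=p(1-a\alpha).$$
Define
$$\nu_{\rm o}\triangleq-\frac{\alpha\varphi}{1-\alpha^3},\qquad\nu_{\rm f}\triangleq-\frac{\varphi}{a-\alpha^2}.\tag{23}$$
These numbers are nonzero, and they are distinct because $a\alpha\ne1$.

Let $M$ be admissible, $\ell=\infty$, and $[A_j\ \ B_j]=M(z_j)$. By Lemma 1 applied to the tails, the frozen solution has the form $\mu_j=K_j\xi_j$, $\lambda_j=P_j\xi_j$. Here $K_j$ and $P_j$ are Lipschitz functions of $(z_s)_{s\ge j}$ that satisfy the Riccati recursion. Let $y_j\triangleq u_j-K_jx_j$. Since the rollout is a trajectory of the frozen model, that recursion and completion of squares give
$$K_j=-\frac{A_jB_jP_{j+1}}{R+B_j^2P_{j+1}},\qquad\sum_{s\ge j}(Qx_s^2+Ru_s^2)=P_jx_j^2+\sum_{s\ge j}(R+B_s^2P_{s+1})y_s^2.\tag{24}$$

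Subtracting the frozen solution from the rollout gives $U-\mathcal M(\xi,U)=Ly$, where
$$(Ly)_j=K_j\eta_j+y_j,\qquad\eta_1=0,\qquad\eta_{j+1}=(A_j+B_jK_j)\eta_j+B_jy_j.$$
The operator $L$ is lower triangular with unit diagonal, is boundedly invertible, and is continuous in $(\xi,U)$. Its value at zero does not depend on $M$. Hence $y$ vanishes and is differentiable at $U^\star$, where
$$\tilde T\triangleq L^{-1}TL=I-(D_Uy)L.$$

From here on, $0<\xi\le r$, and all quantities are evaluated at the fixed point. Then $x_{j+1}=\alpha x_j+O(x_j^2)$, so $x_j$ is positive, decreasing, and comparable to $\alpha^j\xi$. The tail of $U^\star(\xi)$ from stage $j$ is $U^\star(x_j)$, and $(y_s)_{s\ge j}$ depends only on $(x_j,u_j,u_{j+1},\ldots)$. Since $L$ is lower triangular,
$$\big(\tilde T_{st}(\xi)\big)_{s,t\ge j}=\tilde T(x_j).\tag{25}$$

Let $\Delta^k$ be the $k$th column of $L$, and define
$$a_j\triangleq h'(x_j),\qquad\beta_k\triangleq\frac{B_k}{x_{k+1}},\qquad\nu_{k+1}\triangleq\frac{b-B_k}{B_kx_{k+1}},\qquad\gamma_k\triangleq D_UJ(\xi,U^\star)\Delta^k,$$
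$$\chi_k\triangleq a(\nu_{k+1}-\nu_{\rm f})-\alpha^2(\nu_{k+2}-\nu_{\rm f}).$$
The sequence $(\nu_k)$ is bounded because $M$ is Lipschitz. The next lemma shows that canceling the entries above the diagonal requires $\nu_k\approx\nu_{\rm o}$, whereas canceling those below it requires $\nu_k\approx\nu_{\rm f}$.

**Lemma 4.** Assume (H2), and let $M$ be admissible.

(i) For $j<k$, $\tilde T_{jk}=c_j\gamma_k$. For all $j,k\geq1$,
$$c_j=-\frac{2b+O(x_j)}{\bar Rx_{j+1}},\qquad\gamma_k=bp\big(\nu_{k+1}-\nu_{\rm o}+O(x_k)\big)x_{k+1}^2.\tag{26}$$

(ii) For $j\ge k+2$,
$$\frac{\tilde T_{jk}}{\beta_k}-\frac{\tilde T_{j,k+1}}{\beta_{k+1}}=\big(K_0+O(x_j)\big)\Big(\prod_{s=k+2}^{j-1}a_s\Big)\big(\chi_k+O(x_k)\big)x_{k+1}^2.\tag{27}$$

(iii) If $M$ is $C^1$, then $DM(0)$ is an affine function of one real parameter $\nu$. As $\xi\to0$, we have $\nu_k\to\nu$ and $\tilde T_{kk}/x_k\to\alpha b^2p(2\nu_{\rm o}-\nu)/\bar R$.

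*Proof.* Let a dot denote differentiation along $\Delta^k$. The entries of $\Delta^k$ are $0$ for $j<k$, $1$ for $j=k$, and $\beta_ku_j$ for $j>k$. Hence $\dot x_j=0$ for $j\le k$, and $\dot x_j=\beta_k(x_j+s_{jk})$ for $j>k$, where
$$s_{k+1,k}=\nu_{k+1}x_{k+1}^2,\qquad s_{j+1,k}=a_js_{jk}+\big(a_jx_j-h(x_j)\big).\tag{28}$$
The forcing term equals $\varphi x_j^2+O(x_j^3)$.

By (5) and (24), $Ru_k=-B_kP_{k+1}x_{k+1}=-\beta_k\sum_{j>k}(Qx_j^2+Ru_j^2)$. Therefore $\gamma_k=\beta_kQ\sum_{j>k}x_js_{jk}$. The bounded solution of $\pi_j=Qx_j+a_j\pi_{j+1}$ is $\pi_j=px_j+O(x_j^2)$. Summation by parts gives
$$Q\sum_{j>k}x_js_{jk}=\pi_{k+1}\nu_{k+1}x_{k+1}^2+\sum_{j>k}\pi_{j+1}\big(\varphi x_j^2+O(x_j^3)\big)=p\big(\nu_{k+1}-\nu_{\rm o}+O(x_k)\big)x_{k+1}^3,$$
which proves the formula for $\gamma_k$.

For $j<k$, the point $z_j$ and the state $x_{j+1}$ do not move. The last sum in (24) is of second order, so $\dot P_{j+1}=2\gamma_k/x_{j+1}^2$. Thus
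$$\tilde T_{jk}=x_j\dot K_j=-\frac{2RA_jB_jx_j}{(R+B_j^2P_{j+1})^2x_{j+1}^2}\,\gamma_k,$$
which proves (i).

For (ii), the direction $\Delta^k/\beta_k-\Delta^{k+1}/\beta_{k+1}$ changes only $u_k$ and $u_{k+1}$. It therefore affects $y_j$ only through $x_j$, which by (28) moves at the rate
$$s_{jk}-s_{j,k+1}=\Big(\prod_{s=k+2}^{j-1}a_s\Big)\big(a\nu_{k+1}+\varphi-\alpha^2\nu_{k+2}+O(x_k)\big)x_{k+1}^2.$$
Since $K_j$ is Lipschitz in $x_j$, the quantity $-y_j=K_jx_j-u_j$ moves at $K_0+O(x_j)$ times this rate. Substituting $\varphi=-(a-\alpha^2)\nu_{\rm f}$ gives (27).

For (iii), matching the quadratic terms of $Ax+Bu=h(x)+bu$ shows that, for some $\nu\in\mathbb R$,
$$A=a+\varphi x+\alpha b\nu u+o(\|z\|),\qquad B=b-\alpha b\nu x+o(\|z\|).$$
Every $\nu$ occurs for some smooth factorization. Hence $\nu_k\to\nu$, $\dot A_k\to\alpha b\nu$, and $\dot B_k\to0$. Differentiating the second identity in (24) at $j=k+1$ gives
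$$2(\gamma_k-Ru_k)=\dot P_{k+1}x_{k+1}^2+2bP_{k+1}x_{k+1}.$$
Using (26) and $Ru_k=-B_kP_{k+1}x_{k+1}$, we obtain $\dot P_{k+1}\to2bp(\nu-\nu_{\rm o})-2bp\nu=-2bp\nu_{\rm o}$. The partial derivatives of $K_k$ with respect to $A_k$ and $P_{k+1}$ tend to $-bp/\bar R$ and $-b\alpha/\bar R$, respectively. Since $\tilde T_{kk}=x_k\dot K_k$, statement (iii) follows. ∎

### 6.3 A Dichotomy for Zero Spectral Radius

We must still exclude cancellation between the upper and lower parts of $\tilde T$ in its powers. We use two published facts.

- For a trace-class operator $G$ with eigenvalues $\tau_k$, counted with algebraic multiplicity, $\operatorname{tr}G=\sum_k\tau_k$ and $\det(I-\sigma G)=\prod_k(1-\sigma\tau_k)$. This determinant is multiplicative [17, Chap. 3].
- The spectral radius is continuous in operator norm at every compact operator [18].

By (6), the row norms of $T$ are summable. Hence $T$, $\tilde T$, and the limits in Proposition 1(v) are trace class. Finite matrices whose nested principal blocks are all nilpotent are studied in [19]; the next lemma treats an infinite case with a rank-one upper part.

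**Lemma 5.** Let $G$ be a trace-class operator on scalar square-summable sequences. Assume that $G_{jk}=c_j\gamma_k$ for $j<k$, where every $c_j\ne0$, and that every trailing block $G^{(j)}\triangleq(G_{st})_{s,t\ge j}$ has spectral radius zero. Then $G_{kk}=0$ for all $k$, and $\gamma_sG_{sk}=0$ for all $s>k$.

Thus, for each $s$, either column $s$ vanishes above the diagonal or row $s$ vanishes to the left of it.

*Proof.* Let $t_k$ be the column $(G_{sk})_{s>k}$. For $j\ge2$, the row $(\gamma_s)_{s\ge j}$ is square summable, and
$$\omega_j(\sigma)\triangleq(\gamma_s)_{s\ge j}\,(I-\sigma G^{(j)})^{-1}$$
is entire in $\sigma\in\mathbb C$. All determinants $\det(I-\sigma G^{(j)})$ equal one, so the Schur complement formula gives
$$1-\sigma G_{kk}-\sigma^2c_k\,\omega_{k+1}(\sigma)t_k\equiv1.$$
Hence $G_{kk}=0$ and $\omega_{k+1}t_k\equiv0$ for all $k$. Using these identities, right multiplication by $I-\sigma G^{(j)}$ verifies that
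$$\omega_j=\big[\gamma_j\quad(1+\sigma c_j\gamma_j)\,\omega_{j+1}\big].$$

Suppose that $s>k$ is the least index with $\gamma_sG_{sk}\ne0$. The recursion gives
$$0\equiv\omega_{k+1}t_k=\prod_{k<j<s}(1+\sigma c_j\gamma_j)\cdot\Big[\gamma_sG_{sk}+(1+\sigma c_s\gamma_s)\,\omega_{s+1}(G_{jk})_{j>s}\Big].$$
The product is a nonzero polynomial, so the entire function in brackets vanishes identically. At $\sigma=-1/(c_s\gamma_s)$, it equals $\gamma_sG_{sk}$, which is a contradiction. ∎

### 6.4 Lower Bounds on the Convergence Rate

**Theorem 3.** Consider (1) under (H1) and (H2). There exists $c_*>0$ such that, for every admissible factorization $M$:

(i) $\liminf_{\xi\downarrow0}\|T(\xi)\|/\xi\ge c_*$.

(ii) For every sufficiently small $r>0$, there exist $\xi\in(0,r)$ and $\theta\in(0,1)$ such that
$$\|T(\xi)^i\|\ge\theta^i\alpha^{i^2/2}\qquad\text{for all }i\ge1.$$

(iii) If $M$ is $C^1$ and $2a\alpha\ne1+\alpha^3$, then $\lim_{\xi\downarrow0}\operatorname{sprad}T(\xi)/\xi\ge c_*$.

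*Proof.* As $\xi\to0$, $L$ tends to an invertible operator that does not depend on $M$. It therefore suffices to prove each statement for $\tilde T$.

To prove (i), apply (26) to the entries $(1,2)$ and $(2,3)$, and apply (27) with $(j,k)=(4,2)$. For small $\xi$, this gives
$$|\nu_3-\nu_{\rm o}|+|\nu_4-\nu_{\rm o}|+|\chi_2|\le C_*\|\tilde T\|/\xi+O(\xi).$$
The left side is bounded below independently of $M$, because
$$\chi_2-a(\nu_3-\nu_{\rm o})+\alpha^2(\nu_4-\nu_{\rm o})=(a-\alpha^2)(\nu_{\rm o}-\nu_{\rm f})\ne0.$$

Statement (ii) is immediate if $\operatorname{sprad}\tilde T(\xi)>0$ for some $\xi\in(0,r)$. Otherwise, (25) and (26) show that Lemma 5 applies to $\tilde T(\xi)$ for every such $\xi$. We will find $\xi$ for which $\tilde T$ is strictly triangular and the $k$th entry next to the diagonal has magnitude at least $cx_k$. The entry $(1,i+1)$ or $(i+1,1)$ of $\tilde T^i$ is then the product of the first $i$ such entries. Since $x_k\ge c\alpha^k\xi$, this proves (ii). There are two cases.

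*Case 1: for some $\xi$, infinitely many $\gamma_s$ are nonzero.* By Lemma 5, the corresponding rows vanish to the left of the diagonal. Thus (27) gives $\chi_k=O(x_k)$ for every $k$, and
$$|\nu_{k+1}-\nu_{\rm f}|\le(\alpha^2/a)|\nu_{k+2}-\nu_{\rm f}|+Cx_k.$$
Since $\alpha^2<a$ and $(\nu_k)$ is bounded, iterating this inequality yields $\nu_{k+1}=\nu_{\rm f}+O(x_k)$. Because $\nu_{\rm f}\ne\nu_{\rm o}$ and $r$ is small, (26) shows that every $\gamma_k$ is nonzero and that $|\tilde T_{k,k+1}|\ge cx_k$. By Lemma 5, $\tilde T$ is strictly upper triangular.

*Case 2: for each $\xi\in(0,r)$, only finitely many $\gamma_s$ are nonzero.* Each $\gamma_s$ is continuous in $\xi$. By the Baire category theorem, there exist $k_0$ and an open interval $I$ on which $\gamma_s=0$ for all $s\ge k_0$. For $\xi\in I$ and $j\ge k_0$, the gradient of $J(x_j,\cdot)$ at $U^\star(x_j)$ then annihilates every column of the corresponding operator $L$. Hence $U^\star(x_j)=U^\circ(x_j)$ by Proposition 1(i).

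The map $\xi\mapsto x_2=(A_1+B_1K_1)\xi$ is continuous and strictly increasing for small $r$, because its first factor is Lipschitz and close to $\alpha$. Its iterates therefore map $I$ onto open intervals. After replacing $\xi\in I$ by $x_{k_0}$, we may assume that all $\gamma_s$ vanish and that $U^\star=U^\circ$ on a neighborhood of every $x_j$.

Now $\tilde T$ is strictly lower triangular, so $D_Uy=(I-\tilde T)L^{-1}$ is lower triangular with unit diagonal. Perturb $u_k$ and follow $\kappa$ afterward. The tail from stage $k+1$ remains a fixed point, so $y_{k+1}$ remains zero. Differentiation gives $(D_Uy)_{k+1,k}=-b\kappa'(x_{k+1})$, and hence
$$\tilde T_{k+1,k}=b\kappa'(x_{k+1})-B_k\kappa(x_{k+1})/x_{k+1}.$$
By definition, $B_k=b/(1+\nu_{k+1}x_{k+1})$, and (26) with $\gamma_k=0$ gives $\nu_{k+1}=\nu_{\rm o}+O(x_k)$. Writing $\kappa(x)=K_0x+\kappa_2x^2+O(x^3)$, we obtain
$$\tilde T_{k+1,k}=b\big(\kappa_2+K_0\nu_{\rm o}+O(x_k)\big)x_{k+1}.$$
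With $V(x)=\frac12px^2+v_3x^3+O(x^4)$, the two identities in (12) give
$$v_3=p\alpha\varphi+\alpha^3v_3,\qquad \bar R\kappa_2=-b(p\varphi+3\alpha^2v_3).$$
Consequently,
$$\kappa_2+K_0\nu_{\rm o}=-\frac{bp\varphi\,(1-a\alpha+2\alpha^3)}{\bar R\,(1-\alpha^3)}\ne0.$$
Thus $|\tilde T_{k+1,k}|\ge cx_k$, which completes the proof of (ii).

To prove (iii), let $G(\nu)\triangleq\lim_{\xi\downarrow0}\tilde T(\xi)/\xi$. By Proposition 1(v) and Lemma 4(iii), this trace-class operator depends on $M$ only through $\nu$ and is affine in $\nu$. By (25), its trailing blocks are $\alpha^{j-1}G(\nu)$. By (26),
$$G_{jk}=-(2b^2p/\bar R)\,\alpha^{-j}\,(\nu-\nu_{\rm o})\alpha^{2k},\qquad j<k.$$

Suppose that $\operatorname{sprad}G(\nu)=0$. Lemma 5 makes the diagonal vanish, so $\nu=2\nu_{\rm o}$ by Lemma 4(iii). Then $\nu\neq\nu_{\rm o}$, and Lemma 5 also gives $G_{31}=G_{32}=0$. Dividing (27) for $(j,k)=(3,1)$ by $\xi^2$ and letting $\xi\to0$ yields $\nu=\nu_{\rm f}$. But $2\nu_{\rm o}=\nu_{\rm f}$ is equivalent to $2a\alpha=1+\alpha^3$, which is excluded.

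Hence $\operatorname{sprad}G(\nu)$ is positive and continuous on $\mathbb R$. By Lemma 4(iii), the coefficient of $\nu$ in $G(\nu)$ has nonzero trace, and therefore positive spectral radius. It follows that $\operatorname{sprad}G(\nu)\to\infty$ as $|\nu|\to\infty$, so $\inf_\nu\operatorname{sprad}G(\nu)>0$. Finally, $\operatorname{sprad}\tilde T(\xi)/\xi\to\operatorname{sprad}G(\nu)$ by continuity of the spectral radius. ∎

**Remark 2.** The minimum of $(1+\alpha^3)/(2\alpha)$ over $\alpha>0$ exceeds $0.94$. The condition in Theorem 3(iii) therefore holds for all weights whenever $a\le0.94$.

## 7. Iteration Complexity

**Corollary 1.** Consider (1) under (H1), with $\delta$ and $r$ sufficiently small. As $\varepsilon\to0$:

(i) The factorization $M^{\rm c}$ satisfies $N(\varepsilon)=O(\sqrt{\log(1/\varepsilon)})$.

(ii) Under (H2), every admissible factorization satisfies
$$N(\varepsilon)\ge\sqrt{\frac{2\log(1/\varepsilon)}{\log(1/\alpha)}}-C,$$
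where $C$ may also depend on $r$.

(iii) Under (H2) and $2a\alpha\ne1+\alpha^3$, every $C^1$ factorization satisfies $N(\varepsilon)=\Theta(\log(1/\varepsilon))$.

*Proof.* Statement (i) follows from Theorem 1(ii). By (11) and Theorem 3(ii), $i=N(\varepsilon)$ satisfies $\theta^i\alpha^{i^2/2}\le\varepsilon$, which gives (ii). In (iii), the upper bound follows from (6). The lower bound follows from (11), Theorem 3(iii), and $\|T^i\|\ge(\operatorname{sprad}T)^i$. ∎

**Remark 3.** The stopping rule in [4] compares the increment between successive iterates with an absolute tolerance. By (6), that increment lies between $\frac34$ and $\frac54$ times the error. If (7) holds, as it does for $M^{\rm c}$ and for all $C^2$ factorizations, then (22) applies. Choosing $\|e\|$ to be a small multiple of $\|T^i\|$ shows that the worst absolute error for $\ell=\infty$ is at least $c\|T^i\|^2$. For these factorizations, the orders in Corollary 1 therefore also describe that stopping rule in the long-horizon limit.

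**Example 1.** Consider
$$x_{k+1}=\big(\tfrac12+\tfrac14\tanh x_k\big)x_k+u_k,\qquad Q=\tfrac78,\qquad R=1.$$
Here $a=\frac12$, $\varphi=\frac14$, $p=1$, $\alpha=\frac14$, $\nu_{\rm o}=-\frac4{63}$, and $\nu_{\rm f}=-\frac47$. By Corollary 1, every admissible factorization satisfies $N(\varepsilon)\ge\sqrt{\log_2(1/\varepsilon)}-C$.

The natural factorization $A=\frac12+\frac14\tanh x$, $B=1$ satisfies assumptions (A1)–(A3) of [4] globally. It also minimizes both Lipschitz constants, since $B$ is constant and $A(x,0)$ is determined by the plant. It is thus optimal for the design criterion proposed in [4, Sec. 9]. Nevertheless, $\nu_k=0$, and (26) gives $\gamma_1=\xi^2/252+O(\xi^3)$. The quadratic residual bound of [4] is therefore attained even with an infinite horizon. Table 1 compares this choice with the two designs of Section 5. ⋄

**Table 1.** Three factorizations of the plant in Example 1.

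| Factorization | Regularity | Optimality residual for $\ell=\infty$ | $N(\varepsilon)$ |
|---|---|---|---|
| Natural | $C^\infty$ | $\Theta(\xi^2)$ | $\Theta(\log(1/\varepsilon))$ |
| $M^{\rm s}$ | $C^\infty$ | $0$ | $\Theta(\log(1/\varepsilon))$ |
| $M^{\rm c}$ | Lipschitz, $C^\infty$ for $z\neq0$ | $0$ | $\Theta(\sqrt{\log(1/\varepsilon)})$ |

## 8. Conclusions

Near the origin of a smooth plant with a stable, invertible linearization, and with inactive constraints, offline design can make the optimality gap of iSCD-MPC exponentially small in the horizon. It can also reduce the long-horizon iteration count to $O(\sqrt{\log(1/\varepsilon)})$. For scalar plants satisfying (H2), no admissible factorization improves this order. Apart from one relation among the data, attaining it requires a factorization that is not $C^1$ at the origin.

The lower bounds on the iteration count are proved only for those scalar plants. They rule out a better bound for all plants satisfying (H1), but particular plants of higher dimension might admit faster designs. The bounds also do not cover a prescribed warm start, a factorization tailored to one fixed horizon, or an accelerated iteration. Extending the construction to unstable plants and active constraints remains open, as does determining how much of the gain survives when the value function is only approximated.
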